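# Composing denoisers for multi-structured estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a general method for estimating a low-rank matrix whose rows and columns carry arbitrary further structures. These structures are accessed only through denoisers, which may be proximal maps, combinatorial algorithms or learned maps. If the denoisers have effective dimensions $\delta$ and $\delta'$, the method recovers a rank $r$ matrix in polynomial time from $r(\delta+\delta')$ non-adaptive linear measurements, up to logarithmic factors. It attains the corresponding rate in noise and needs no incoherence or conditioning assumption. The construction can be iterated, and we obtain a nearly optimal count for tensors with a prior along each mode. The measurements are Gaussian with random row and column gains. Some such change of design is necessary: with i.i.d. Gaussian measurements, every polynomial-time black-box method needs more than $n$ measurements on $n\times n$ instances where ours needs $\mathrm{polylog}(n)$.

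## 1. Introduction

Many high-dimensional objects are simple in several ways at once. A matrix of copy number profiles has low rank, and each profile has few breakpoints. A hyperspectral cube involves few materials, and each of its bands is a natural image. The adjacency matrix of a graph made of small communities is both sparse and low-rank. Each structure taken alone has a good estimator. Richard et al. (2013) asked for a general way of combining priors, so that the cost of estimation reflects the size of the intersection of the models.

Most attempts have looked for a better penalty. Combinations of norms do essentially no better than the best single norm (Oymak et al., 2015; Mu et al., 2014). Richard et al. (2013) proposed a lifted trace norm whose guarantees depend on an index called ranksity, but this index is at least the dimension of either model. Nuclear norms can be built from a row norm and a column norm (Bach, 2013). They can reach much better rates, but they are NP-hard already for sparse factors (Richard et al., 2014).

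A second line of work changes the measurements. Nested designs are nearly optimal when the matrix is supported on a single small block (Bahmani & Romberg, 2016; Foucart et al., 2020). For sums of $r$ rank-one blocks of size $k\times k$, Woodruff & Yasuda (2022) use about $rk$ measurements with exponential time. With polynomial time they use about $r^2k$ for additive error and $r^2k^2$ for relative error; see also Liu & Venkataramanan (2022). Compressing both sides of a matrix meets a basic obstacle. It mixes the rows, and a mixture of structured rows is less structured, or not structured at all.

In this paper we show that low rank can be combined with *any* prior on the rows and *any* prior on the columns. Alone, the three structures give counts of order $r(n+m)$, $n\delta$ and $m\delta'$. Together they give $r(\delta+\delta')$, up to logarithms. Nothing is assumed about linear combinations of rows or columns. The idea is to measure rows and columns with very unequal precisions, drawn at random. Each row and each column is denoised separately, and a convex program then reconstructs the matrix from the accurate ones.

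Section 2 describes the construction. Section 3 states the guarantees for matrices and tensors, and shows that no such method exists under i.i.d. Gaussian measurements. Section 4 gives the compressed sensing algorithm.

Several ingredients are borrowed. The random gains come from precision sampling (Andoni et al., 2011), which Mahabadi et al. (2020) used to sample rows of a matrix. Reconstruction from rows and columns sampled by leverage is the CUR method (Drineas et al., 2008). Golovnev et al. (2018) count sparse low-rank matrices through their row and column bases. Denoisers were used for compressed sensing by Donoho et al. (2013) and Metzler et al. (2016), and we reuse measurements by the rounding device of Saks & Zhou (1999).

In the sequel, $N$ is the number of entries of the unknown and $\ell\ge 10$ is an integer with $\ell\ge\log N$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\circ$ for the entrywise product and $g$ for a standard Gaussian array. The rows and columns of $X\in\mathbb R^{n\times m}$ are $X_i$ and $X^j$. If $L=U\Sigma V^\top$ is a reduced singular value decomposition, the *leverage scores* of $L$ are $\mu_i=\|U_i\|^2$ and $\nu_j=\|V_j\|^2$. They lie in $[0,1]$, and each family sums to $\operatorname{rank}L$. The letter $c$ denotes a large absolute constant, and $A\lesssim B$ means $A\le cB$.

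## 2. Add penalties or compose denoisers?

### 2.1. Priors as denoisers

We describe a prior by an algorithm that removes Gaussian noise. The algorithm may distribute its precision unevenly, provided it does so before seeing the data and within a fixed average budget.

**Definition 1.** *A* denoiser *on $\mathbb R^N$ consists of a random seed $\xi$, a vector of gains $\Gamma=\Gamma(\xi)\in\mathbb R_+^N$ with $\mathbb E\,\Gamma_a^2\le1$ for all $a$, and a map $D(\xi,z,\sigma)$. It has* risk $(\beta,\delta)$ *at $x$, where $\beta\ge0$ and $\delta\ge1$, if for every $\sigma>0$*

$$\mathbb P\big[\,\|D(\xi,\Gamma\circ x+\sigma g,\sigma)-x\|^2\le\beta+\sigma^2\delta\,\big]\ge 3/4 .$$

*It is* plain *if all its gains equal $1$.*

Thus $\beta$ is an approximation error and $\delta$ an effective dimension. The usual estimators are plain.

- **Convex regularizers.** The proximal map of $\sigma f$ is nonexpansive and sends $x+\sigma\partial f(x)$ to $x$. It therefore has risk $\big(0,\,1\vee4\,\mathbb E\operatorname{dist}^2(g,\partial f(x))\big)$ (Oymak & Hassibi, 2016). For a well-scaled $f$, this expectation is the standard bound on the statistical dimension (Amelunxen et al., 2014). Lifted trace norms are a special case.
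- **Sparsity.** Soft thresholding at $2\sigma\sqrt\ell$ has risk $(\|x-x'\|^2,\,1\vee16\ell\|x'\|_0)$ for every $x'$.
- **Breakpoints.** Least squares over signals with $k\ge1$ breakpoints is computed by dynamic programming and has risk $(0,ck\ell)$ at such signals.

We use two elementary operations.

*Splitting.* Suppose $\Gamma^2=\sum_k\Gamma_k^2$ entrywise. From $z=\Gamma\circ x+\sigma g$ one can produce observations $\Gamma_k\circ x+\sigma g_k$ with independent noises. At coordinate $a$, let $e$ be the unit vector $(\Gamma_{k,a}/\Gamma_a)_k$, or any unit vector if $\Gamma_a=0$. Then output $z_ae+\sigma(I-ee^\top)g'$ with a fresh Gaussian $g'$.

*Boosting* (Nemirovski & Yudin, 1983). Average the squared gains of $16\ell$ independent copies of a denoiser, split, and run each copy at noise level $4\sigma\sqrt\ell$. Return the estimate at the center of the smallest ball containing more than half of the estimates, among balls centered at an estimate. By Hoeffding's inequality and the triangle inequality, the squared error is at most $9\beta+144\ell\sigma^2\delta$ with probability at least $1-e^{-2\ell}$. A plain denoiser stays plain.

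### 2.2. Counting: the cross index

A rank $r$ matrix is determined by a cross of $r$ rows and $r$ columns. We therefore charge each row and column its effective dimension, weighted by its leverage. Given effective dimensions $\delta_i$ for the rows and $\delta'_j$ for the columns, let

$$\mathbf{cross}(L)=1+\sum_i\mu_i\delta_i+\sum_j\nu_j\delta'_j\ \le\ 1+\operatorname{rank}(L)\,\big(\max_i\delta_i+\max_j\delta'_j\big).$$

For sparsity this index has a geometric meaning. Following Richard et al. (2013), let $\mathcal P_L$ be the orthogonal projector onto $\{AL+LB\}$, and $\mathcal Q_S$ the projector onto matrices supported in the support of $S$. Then

$$\operatorname{tr}(\mathcal P_L\mathcal Q_S)=\sum_{S_{ij}\ne0}(\mu_i+\nu_j-\mu_i\nu_j). \tag{1}$$

This is within a factor $2$ of $\sum_i\mu_i\|S_i\|_0+\sum_j\nu_j\|S^j\|_0$. The ranksity of $X$ is $\operatorname{rank}(\mathcal P_X+\mathcal Q_X)$, the dimension of the sum of the two tangent spaces. In contrast, $\operatorname{tr}(\mathcal P_X\mathcal Q_X)$ adds up the squared cosines of their principal angles, so it is a soft dimension of their intersection. For $r$ disjoint bi-cliques of size $k\times k$, the ranksity is $r(n+m-r)+r(k-1)^2$ and the trace is $r(2k-1)$.

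### 2.3. A convex program for composing denoisers

Let $D$ be a denoiser for rows and $D'$ a denoiser for columns. We define a denoiser $D\boxtimes D'$ for matrices.

Draw independent $u_1,\dots,u_n,v_1,\dots,v_m$, each distributed as the maximum of $e^{-\ell}$ and a uniform variable on $[0,1]$. Put $\lambda=\mathbb E[1/u_i]=1+\ell$. Give row $i$ its own boosted copy of $D$, with gains $\Gamma^{(i)}$, and column $j$ its own boosted copy of $D'$, with gains $\Gamma'^{(j)}$. The gains of $D\boxtimes D'$ are defined by

$$\Gamma_{ij}^2=\frac{(\Gamma^{(i)}_j)^2}{3\lambda u_i}+\frac{(\Gamma'^{(j)}_i)^2}{3\lambda v_j}+\frac1{3\lambda^2u_iv_j}.$$

They satisfy $\mathbb E\,\Gamma_{ij}^2\le1$. For plain $D$ and $D'$ they do not depend on the priors. After splitting the observation along these three terms, we proceed in three steps.

**Step 1: denoise.** The first observation shows row $i$ at noise level $\sigma\sqrt{3\lambda u_i}$. Denoising every row gives a matrix $R$. The second shows column $j$ at noise level $\sigma\sqrt{3\lambda v_j}$, and denoising every column gives a matrix $C$.

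**Step 2: check.** The third observation is $Y_{ij}=X_{ij}+\sigma\lambda\sqrt{3u_iv_j}\,g_{ij}$. Let $\tau=\sigma\lambda\sqrt{12\ell}$ and $\tau_{ij}=\tau\sqrt{u_iv_j}$. Clip the entries of $R$ and $C$ to the intervals $[Y_{ij}-\tau_{ij},Y_{ij}+\tau_{ij}]$, obtaining $\bar R$ and $\bar C$. Set

$$a_i=500\,\tau^2u_i\big(\ell+\#\{j:|Y_{ij}-R_{ij}|\ge2\tau_{ij}\}\big),$$

$$b_j=500\,\tau^2v_j\big(\ell+\#\{i:|Y_{ij}-C_{ij}|\ge2\tau_{ij}\}\big).$$

These numbers turn out to bound the squared errors of $\bar R_i$ and $\bar C^j$, whatever the denoisers did.

**Step 3: interpolate.** Over $B\in\mathbb R^{n\times n}$ and $w\in\mathbb R^n$, minimize

$$\mathcal L(B,w)=\sum_iw_ia_i+\sum_j\frac1{v_j}\Big(\|(B-I)\bar C^j\|-2\sqrt{b_j}\Big)_+^2 \tag{2}$$

subject to $B^\top B\preceq\operatorname{Diag}(w)$ and $w_i\le2/u_i$. Return $\widehat X=B\bar R$.

The second term of (2) asks $B$ to reproduce each column up to its error bar. The first term charges $B$ for relying on inaccurate rows. This is a semidefinite program, and any feasible point within $\sigma^2$ of the minimum is sufficient. The rank, the leverage scores and the risks of the denoisers are not inputs.

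## 3. Theoretical guarantees for composed denoisers

All proofs are in the appendix. Running times count each call to a given denoiser as one operation.

### 3.1. The composition theorem

**Theorem 1.** *Let $X\in\mathbb R^{n\times m}$. Suppose that $D$ has risk $(\beta_i,\delta_i)$ at $X_i$ for every $i$, and that $D'$ has risk $(\beta'_j,\delta'_j)$ at $X^j$ for every $j$. Then, for every $L\in\mathbb R^{n\times m}$, the denoiser $D\boxtimes D'$ has risk $(\beta,\delta)$ at $X$ with*

$$\beta=c\,\ell\Big(\|X-L\|^2+\sum_i\beta_i+\sum_j\beta'_j\Big),\qquad\delta=c\,\ell^6\,\mathbf{cross}(L).$$

The three structures need only hold approximately, and each is approximated separately.

### 3.2. Compressed sensing and oracle inequalities

We now observe $y_t=\langle\Omega_t,x^\star\rangle+\epsilon_t$ for $t\le d$, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$. We normalize so that $\|x^\star\|\le1$ and $0\le\sigma\le1$, and fix a number of bits of accuracy $1\le J\le e^\ell$.

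**Theorem 2.** *For every denoiser on $\mathbb R^N$, Section 4 gives a non-adaptive random design, whose entries have second moment at most $1$, and an estimator $\hat x$ with the following property. If the denoiser has risk $(\beta,\delta)$ at $x^\star$ and $d\ge c\ell^2(\delta+\ell)$, then with probability at least $1-e^{-\ell}$,*

$$\|\hat x-x^\star\|^2\lesssim\beta+\sigma^2\,\frac{\ell^2(\delta+\ell)}d+4^{-J}.$$

*The estimator runs in time polynomial in $N$, $d$ and $J$, and does not use $\beta$, $\delta$ or $\sigma$.*

With $\ell$ of order $\log N$, we may take $J$ to be any fixed power of $N$. The last term is then exponentially small, and a very crude bound on $\|x^\star\|$ and $\sigma$ is enough for the normalization. Combining the two theorems gives our main conclusion.

**Corollary 1 (Low rank and arbitrary priors).** *Let $X^\star$ satisfy the hypotheses of Theorem 1, and let $L$ be any matrix with $d\ge c\ell^8\,\mathbf{cross}(L)$. A polynomial-time estimator, which does not depend on $L$, satisfies with probability at least $1-e^{-\ell}$*

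$$\|\widehat X-X^\star\|^2\lesssim\ell\Big(\|X^\star-L\|^2+\sum_i\beta_i+\sum_j\beta'_j\Big)+\sigma^2\,\frac{\ell^8\,\mathbf{cross}(L)}d+4^{-J}.$$

For two convex regularizers with effective dimensions $\delta$ and $\delta'$, the count is $r(\delta+\delta')$ up to logarithms, and only their proximal maps are needed. The same design serves all plain denoisers, so the priors may be specified after the measurements have been taken.

Soft thresholding and (1) give the case studied by Richard et al. (2013).

**Corollary 2 (Sparse and low-rank).** *For any matrices $L$ and $S$, let $\chi=1+\operatorname{rank}L+\operatorname{tr}(\mathcal P_L\mathcal Q_S)$. If $d\ge c\ell^9\chi$, then with probability at least $1-e^{-\ell}$,*

$$\|\widehat X-X^\star\|^2\lesssim\ell\big(\|X^\star-L\|^2+\|X^\star-S\|^2\big)+\sigma^2\,\frac{\ell^9\chi}d+4^{-J}.$$

For $L=S=X^\star\ne0$, formula (1) gives $\chi\le3\operatorname{tr}(\mathcal P_{X^\star}\mathcal Q_{X^\star})$. This count is nearly optimal for every class defined by a support pattern and a rank $r$, even if the pattern is known. Indeed, by (1), either the $r$ densest rows or the $r$ densest columns of $X^\star$ hold at least $\frac12\operatorname{tr}(\mathcal P_{X^\star}\mathcal Q_{X^\star})$ nonzero entries. These entries can take arbitrary values in a matrix of rank at most $r$. A linear model with $K$ free entries requires $K$ measurements, and its minimax risk is at least $\sigma^2K/d$ under our normalization of the design.

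### 3.3. Tensors

A tensor of order $p$ can carry a rank constraint and a prior along each mode, which makes $2p$ simultaneous structures.

**Theorem 3.** *Fix $p\ge2$, $r\ge1$, $\delta\ge1$ and denoisers $D_1,\dots,D_p$. There is a polynomial-time denoiser for tensors of order $p$, with all sides at least $2$, that has the following property. Suppose every mode unfolding of $X$ has rank at most $r$, and $D_h$ has risk $(0,\delta)$ at every mode-$h$ fiber of $X$. Then the denoiser has risk*

$$\Big(0,\ c_p\,\ell^{6(p-1)}\big(r\delta+r^{p-1}(r\wedge\delta)\big)\Big)$$

*at $X$, where $c_p$ depends only on $p$.*

Theorem 2 turns this into a measurement count. With the identity denoisers on sides of length $n$, it gives the count $rn+r^p$ of Tucker sketching (Sun et al., 2020), up to logarithms.

The dependence on $r$ and $\delta$ is optimal up to logarithms. To see this, consider tensors with $k$-sparse fibers and sides at least $r\vee k$. The model contains all tensors supported on

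$$\{i\in\{1,\dots,r\}^p:\ (i_1+\dots+i_p)\bmod r<r\wedge k\},$$

a space of dimension $r^{p-1}(r\wedge k)$. When $k\ge r$, it also contains all tensors supported on $\{(i,j,\dots,j):i\le k,\ j\le r\}$, a space of dimension $rk$.

### 3.4. No general method exists for i.i.d. Gaussian measurements

A *query* to a norm returns its value, a subgradient, the dual norm and the proximal map with any step size, at a chosen nonzero point.

**Theorem 4.** *Let $n\ge7$ and $1\le k\le n/2$. There are norms $f_\phi$ on $\mathbb R^n$, indexed by unit vectors $\phi$, with the following properties.*

1. *The proximal denoiser of $f_\phi$ has risk $(0,36k)$ at every multiple of $\phi$.*
2. *Let $X^\star=\phi\psi^\top/200$, with $\phi$ and $\psi$ independent and uniform on the sphere. Take $d\le n$ i.i.d. standard Gaussian measurements with $\sigma=1$. Every estimator that makes at most $Q$ queries to $f_\phi$ and $f_\psi$ has $\|\widehat X-X^\star\|^2\ge\frac12\|X^\star\|^2$ with probability at least $1-2Qe^{-k/4}-18/n$.*

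Take $k=\lceil\log^2n\rceil$. With $n$ i.i.d. Gaussian measurements, every method making polynomially many queries fails, whether it is convex or not. On the same instances and with the same noise level, Corollary 1 reaches any fixed relative accuracy from $\mathrm{polylog}(n)$ measurements.

## 4. An algorithm for recovery from linear measurements

The design consists of independent blocks of $q=\lfloor d/(36\ell^2)\rfloor$ measurements. In a *plain block*, $\Omega_t=G_t$ is standard Gaussian. In a *gain block*, one seed $\xi$ of the denoiser is drawn and $\Omega_t=\Gamma(\xi)\circ G_t$ for all $t$ in the block. There are $7\ell$ stages, each with $5\ell$ gain blocks and one plain block. One further plain block is kept for the end.

**Algorithm 1 (one stage, from a point $W$ of the unit ball).**

1. For each gain block of the stage, compute the residuals $z_t=y_t-\langle\Omega_t,W\rangle$.
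2. For each such block and each $\rho\in\{4,2,1,\dots,2^{-J}\}$, set $\sigma_\rho=10\rho/\sqrt q$ and, with a fresh Gaussian $g$,
$$Z=\Gamma\circ W+\frac1q\sum_tz_tG_t+\Big(\sigma_\rho^2-\frac{\|z\|^2}{q^2}\Big)_+^{1/2}g .$$
The projection of $D(\xi,Z,\sigma_\rho)$ onto the unit ball is a candidate.
3. Return the candidate with the smallest residual norm on the plain block of the stage.

Each stage halves the error, down to the noise floor. To continue without new measurements, we round the iterate. With high probability the rounded point does not depend on the design, so the same blocks can be used again.

**Algorithm 2 (the estimator).**

1. Draw $\theta$ uniformly in $[0,1]$. Let $h_k=2^{-k}/\sqrt N$ and $W_0=0$.
2. For $k=0,\dots,J$, run the $7\ell$ stages in order from $W_k$, and call the result $\hat x_k$. To obtain $W_{k+1}$, round each coordinate of $\hat x_k$ down to the grid $h_{k+1}(\mathbb Z+\theta)$ and project onto the unit ball.
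3. Return the $\hat x_k$ with the smallest residual norm on the last plain block.

## 5. Discussion and perspectives

For low rank combined with priors on rows and columns, the existence of a general method depends on the design. No efficient black-box method exists under i.i.d. Gaussian measurements. With random gains of the same average energy, a single procedure works for all priors.

**Generalization.** A composed denoiser is again a denoiser, so it can serve as the row or column prior of a further composition. The method also applies after a linear lifting $\Lambda$, since linear measurements of $\Lambda(x)$ are linear measurements of $x$.

The results have limits. One structure must be low rank, and the others must act on rows, columns or fibers. Priors on latent factors help only when they pass to the rows and columns, so we do not obtain the count $rk$ for sparse blocks with arbitrary overlaps. The guarantees hold for each fixed signal rather than uniformly. The estimator is an iteration of convex programs rather than a single penalty. We have not optimized the logarithmic factors or run numerical experiments.

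## Appendix

### Proof of Theorem 1

The following lemma justifies the error bars of Step 2. It is proved after the theorem.

**Lemma 1.** *Fix $x,z\in\mathbb R^n$ with $n\le e^\ell$, a number $\eta>0$, and numbers $\pi_i\in[e^{-\ell},1]$. Let $\kappa=\sum_i\min\{(z_i-x_i)^2,\eta^2\}$, and draw the $u_i$ as in Section 2.3. With probability at least $1-3e^{-2\ell}$, the following holds for all $y$ satisfying $|y_i-x_i|\le\eta\sqrt{u_i}$ for every $i$. If $\bar z$ is $z$ clipped to the intervals $y_i\pm\eta\sqrt{u_i}$, and*

$$a=500\,\eta^2\big(\ell+\#\{i:|y_i-z_i|\ge2\eta\sqrt{u_i}\}\big),$$

*then*

$$\|\bar z-x\|^2+\sum_{i:\,u_i\le\pi_i}\frac{(\bar z_i-x_i)^2}{\pi_i}\ \le\ a\ \lesssim\ \kappa+\eta^2\ell .$$

Write $L=U\Sigma V^\top$ and $H=X-L$. For the analysis only, define

$$\pi_i=1\wedge(16\ell\mu_i\vee e^{-\ell}),\qquad s_i=\frac{\mathbf 1\{u_i\le\pi_i\}}{\pi_i},\qquad\bar a_i=\beta_i+\sigma^2\ell^4\pi_i(\delta_i\wedge m).$$

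Define $\pi'_j$, $t_j$ and $\bar b_j$ in the same way from $\nu_j$, $v_j$, $\beta'_j$ and $\delta'_j\wedge n$. Then $\mathbb Es_i=\mathbb Et_j=1$, $s_i\le1/u_i$ and $t_j\le1/v_j$. Since $nm\le e^\ell$, we have $\sum_i\pi_i(\delta_i\wedge m)\le16\ell\sum_i\mu_i\delta_i+1$, and similarly for columns. Hence

$$\mathcal E:=\sigma^2+\|H\|^2+\sum_i\bar a_i+\sum_j\bar b_j\ \lesssim\ \|H\|^2+\sum_i\beta_i+\sum_j\beta'_j+\sigma^2\ell^5\,\mathbf{cross}(L).$$

It suffices to show that $\|\widehat X-X\|^2\lesssim\ell\,\mathcal E$ with probability at least $3/4$.

**Good events.** The pair $(u,R)$ is independent of the pair $(v,C)$. Set

$$\kappa_i=\sum_j\min\{(R-X)_{ij}^2,\tau^2u_i\},\qquad\kappa'_j=\sum_i\min\{(C-X)_{ij}^2,\tau^2v_j\}.$$

(a) By boosting, outside an event of probability $2e^{-\ell}$, all rows satisfy $\|R_i-X_i\|^2\lesssim\beta_i+\sigma^2\ell^2u_i\delta_i$, and all columns satisfy the analogous bound. Also $\tau^2\lesssim\sigma^2\ell^3$ and $\kappa_i\le m\tau^2u_i$. Since $\delta_i,\delta'_j\ge1$, it follows that

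$$s_i(\kappa_i+\tau^2u_i\ell)\lesssim s_i\bar a_i,\qquad t_j(\kappa'_j+\tau^2v_j\ell)\lesssim t_j\bar b_j. \tag{3}$$

(b) Outside an event of probability $2e^{-\ell}$, all noise variables of the third observation satisfy $|g_{ij}|\le2\sqrt\ell$. Then $|Y_{ij}-X_{ij}|\le\tau_{ij}$.

(c) Condition on $(v,C)$ and apply Lemma 1 to column $j$ with $\eta=\tau\sqrt{v_j}$. Do the same for each row, conditioning on $(u,R)$. Write $E=\bar C-X$. Outside a further event of probability $6e^{-\ell}$, we obtain

$$\|\bar R_i-X_i\|^2\le a_i,\qquad\sum_i(1+s_i)E_{ij}^2\le b_j,\qquad s_ia_i\lesssim s_i\bar a_i,\qquad t_jb_j\lesssim t_j\bar b_j. \tag{4}$$

(d) We use the matrix Chernoff bound (Tropp, 2012). It states that a sum of independent positive semidefinite $r\times r$ matrices of norm at most $\varepsilon$, with total mean $I$, has least eigenvalue below $1/2$ with probability at most $re^{-1/(8\varepsilon)}$. In $U^\top\operatorname{Diag}(s)U$, the terms with $\pi_i<1$ have norm at most $1/(16\ell)$. The others are deterministic and can be cut into equally small pieces. So, outside an event of probability $2e^{-\ell}$,

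$$U^\top\operatorname{Diag}(s)U\succeq\tfrac12I,\qquad V^\top\operatorname{Diag}(t)V\succeq\tfrac12I. \tag{5}$$

(e) Let $\mathcal G$ be the event that the column bounds in (a) hold. It depends only on $(v,C)$. Define

$$Z_1=\sum_is_i\bar a_i+\sum_jt_j\bar b_j+\sum_{i,j}H_{ij}^2\Big(\frac{1+s_i}{v_j}+\frac{1+t_j}{u_i}\Big),$$

$$Z_2=\mathbf 1_{\mathcal G}\sum_{i,j}\frac{t_j}{u_i}\min\{(C-X)_{ij}^2,\tau^2v_j\}.$$

Independence gives $\mathbb EZ_1\lesssim\ell\mathcal E$ and $\mathbb E[Z_2\mid v,C]=\lambda\mathbf 1_{\mathcal G}\sum_jt_j\kappa'_j$. By (3), $\mathbb EZ_2\lesssim\ell\mathcal E$. Markov's inequality gives $Z_1+Z_2\lesssim\ell\mathcal E$ with probability at least $0.9$.

All these events hold together with probability at least $0.9-12e^{-\ell}>3/4$. We work on their intersection.

**The program has a small value.** Let $\Delta=\operatorname{Diag}(s)$ and

$$B^*=U(U^\top\Delta U)^{-1}U^\top\Delta,$$

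with $B^*=0$ if $L=0$. Then $B^*L=L$. The matrix $\Delta^{1/2}U(U^\top\Delta U)^{-1}U^\top\Delta^{1/2}$ is an orthogonal projector, so (5) gives

$$B^{*\top}B^*=\Delta U(U^\top\Delta U)^{-2}U^\top\Delta\ \preceq\ 2\,\Delta U(U^\top\Delta U)^{-1}U^\top\Delta\ \preceq\ 2\Delta .$$

Thus $(B^*,2s)$ is feasible. By the triangle and Cauchy–Schwarz inequalities, $\|(B^*-I)z\|^2\le3\sum_i(1+s_i)z_i^2$ for every vector $z$.

Now $(B^*-I)\bar C=(B^*-I)(H+E)$, and $\|(B^*-I)E^j\|\le2\sqrt{b_j}$ by (4). Therefore

$$\mathcal L(B^*,2s)\le2\sum_is_ia_i+3\sum_{i,j}\frac{(1+s_i)H_{ij}^2}{v_j}\lesssim Z_1 .$$

The computed point $(B,w)$ consequently satisfies $\mathcal L(B,w)\lesssim\ell\mathcal E$.

**A small value implies a small error.** Let $F=(B-I)L$, so that

$$\widehat X-X=B(\bar R-X)+(B-I)H+F .$$

By feasibility and (4), the first term has squared norm at most $\sum_iw_ia_i\le\mathcal L(B,w)$. Feasibility also gives, for every $z$,

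$$\|(B-I)z\|^2\le6\sum_iz_i^2/u_i. \tag{6}$$

So the second term has squared norm at most $6Z_1$.

The rows of $F$ lie in the row space of $L$. Hence (5) gives $\|F\|^2\le2\sum_jt_j\|F^j\|^2$. Let $\zeta_j=(\|(B-I)\bar C^j\|-2\sqrt{b_j})_+$. Since $L=\bar C-H-E$,

$$\|F^j\|\le2\sqrt{b_j}+\zeta_j+\|(B-I)H^j\|+\|(B-I)E^j\| .$$

Using (6) and $t_j\le1/v_j$, we get

$$\|F\|^2\lesssim\sum_jt_jb_j+\sum_j\frac{\zeta_j^2}{v_j}+\sum_{i,j}\frac{t_j}{u_i}H_{ij}^2+\sum_{i,j}\frac{t_j}{u_i}E_{ij}^2 .$$

The first and third sums are $\lesssim Z_1$, and the second is at most $\mathcal L(B,w)$. By (b), each clipping interval contains $X_{ij}$, so $|E_{ij}|\le|C-X|_{ij}\wedge2\tau_{ij}$. The last sum is therefore at most $4Z_2$. Altogether $\|\widehat X-X\|^2\lesssim\ell\mathcal E$. $\square$

### Proof of Lemma 1

Let $h_i=(z_i-x_i)^2/\eta^2$ and $K=\sum_i(h_i\wedge1)=\kappa/\eta^2$. The count in the definition of $a$ lies between

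$$N_-=\#\{i:h_i\ge9u_i\}\quad\text{and}\quad N_+=\#\{i:h_i\ge u_i\}.$$

Each interval contains $x_i$, so $(\bar z_i-x_i)^2\le\eta^2(h_i\wedge4u_i)$. The left-hand side of the claim is thus at most $4\eta^2(K+T)$, where

$$T=\sum_{i:\,u_i\le\pi_i}\big((h_i/\pi_i)\wedge1\big).$$

The variables $N_-$, $N_+$ and $T$ do not depend on $y$. They are sums of independent terms in $[0,1]$, with $\mathbb EN_+\le K$, $\mathbb ET\le K$ and $\mathbb EN_-\ge K/9-1$.

Any such sum $S$ satisfies $\mathbb Ee^S\le e^{2\mathbb ES}$ and $\mathbb Ee^{-S}\le e^{-\mathbb ES/2}$. With probability at least $1-3e^{-2\ell}$ we therefore have

$$N_+\le2K+2\ell,\qquad T\le2K+2\ell,\qquad N_-\ge K/18-\tfrac12-2\ell .$$

The first bound gives $a\lesssim\kappa+\eta^2\ell$. The third gives $K\le37(N_-+\ell)$. With the second, this yields $4\eta^2(K+T)\le452\,\eta^2(N_-+\ell)\le a$. $\square$

### Proof of Theorem 2

Write $x=x^\star$. The design has $7\ell(5\ell+1)+1\le36\ell^2$ blocks. We use two lemmas, proved below.

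**Lemma 2.** *Fix $W$ and $\rho>0$ with $\rho^2\ge\|W-x\|^2+\sigma^2$. With probability at least $1/2$, the candidate built from one gain block has squared error at most $\beta+100\rho^2\delta/q$.*

**Lemma 3.** *Fix at most $e^{3\ell}$ points $x_k$, and take an independent plain block with $q\ge c\ell$. With probability at least $1-e^{-3\ell}$, the point with the smallest residual has squared error $\lesssim\min_k\|x_k-x\|^2+\sigma^2\ell/q$.*

Consider a stage whose starting point $W$ is independent of its blocks. Since $\|W-x\|^2+\sigma^2\le5$, some $\rho$ of the grid satisfies

$$\|W-x\|^2+\sigma^2\ \le\ \rho^2\ \le\ 4(\|W-x\|^2+\sigma^2)+4^{-J}.$$

For this $\rho$, all $5\ell$ gain blocks fail with probability at most $2^{-5\ell}\le e^{-3\ell}$. There are $5\ell(J+3)\le e^{3\ell}$ candidates. Put $\varepsilon=(\delta+\ell)/q$. By Lemma 3, with probability at least $1-2e^{-3\ell}$ the output $W'$ satisfies

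$$\|W'-x\|^2\le c_1\beta+c_1\varepsilon\big(\|W-x\|^2+\sigma^2+4^{-J}\big)$$

for an absolute constant $c_1$. The hypothesis on $d$ ensures $c_1\varepsilon\le1/4$. With $A^2=2c_1(\beta+\varepsilon\sigma^2)+4^{-J}$, we obtain

$$\|W'-x\|^2\le\tfrac14\|W-x\|^2+\tfrac34A^2.$$

Different stages use independent blocks. So a full pass from a point $W$ independent of the design and noise has error at most

$$2^{-7\ell}\|W-x\|+A \tag{7}$$

with probability at least $1-14\ell e^{-3\ell}$.

Let $W_0^*=0$. For $1\le k\le J$, let $W_k^*$ be obtained by rounding $x$ itself down to the grid $h_k(\mathbb Z+\theta)$ and projecting onto the unit ball. These points depend only on $x$ and $\theta$, and $\|W^*_k-x\|\le2^{-k}$. Outside an event of probability $28\ell e^{-2\ell}$, the bound (7) holds for the passes started from all of them. Outside an event of probability $2NJe^{-4\ell}\le2e^{-2\ell}$, every coordinate of $x$ is farther than $e^{-4\ell}h_k$ from the $k$-th grid, for all $1\le k\le J$.

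Let $k^*$ be the first $k\ge0$ with $2^{-7\ell-k}<A$. Since $A\ge2^{-J}$, we have $k^*\le J$. Suppose $k<k^*$ and $W_k=W_k^*$. Then (7) gives

$$\|\hat x_k-x\|\le2^{1-7\ell-k}\le e^{-4\ell}h_{k+1},$$

because $2^{7\ell}\ge4e^{9\ell/2}$. So $\hat x_k$ and $x$ have the same rounding, and $W_{k+1}=W^*_{k+1}$.

By induction $W_{k^*}=W^*_{k^*}$, and (7) gives $\|\hat x_{k^*}-x\|\le2A$. Lemma 3, applied to the last block, completes the proof. The total failure probability is at most $(28\ell+3)e^{-2\ell}\le e^{-\ell}$. $\square$

### Proof of Lemma 2

Let $M=\Gamma\circ(x-W)$, so that $\mathbb E\|M\|^2+\sigma^2\le\rho^2$. Let $e$ be a unit vector with $M=\|M\|e$, and set $\gamma_t=\langle G_t,e\rangle$. Then $z_t=\|M\|\gamma_t+\epsilon_t$. Put $\alpha=q^{-1}\sum_tz_t\gamma_t$ and $s=\|z\|/q$. Direct computation gives

$$\mathbb E(\alpha-\|M\|)^2\le2\rho^2/q,\qquad\mathbb Es^2\le\rho^2/q .$$

Condition on $\xi$, the $\gamma_t$ and the $\epsilon_t$, and suppose $s<\sigma_\rho$. The vector $Z-\Gamma\circ W$ then has independent components $\mathcal N(0,\sigma_\rho^2I)$ on $e^\perp$ and $\mathcal N(\alpha,\sigma_\rho^2-s^2)$ along $e$. The vector $M+\sigma_\rho g$ has the same law on $e^\perp$, and law $\mathcal N(\|M\|,\sigma_\rho^2)$ along $e$.

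Changing first the variance and then the mean bounds their total variation distance by

$$s^2/\sigma_\rho^2+\big|\alpha-\|M\|\big|/\sigma_\rho .$$

This bound also holds trivially when $s\ge\sigma_\rho$. Its expectation is at most $1/100+\sqrt2/10<1/4$. So the law of $(\xi,Z)$ is within $1/4$ of the law of $(\xi,\Gamma\circ x+\sigma_\rho g)$, and Definition 1 applies. Projecting onto the unit ball cannot increase the error. $\square$

### Proof of Lemma 3

Let $\omega$ be the measurement map of the block and $m_k=\omega(x_k-x)$. By chi-square and Gaussian tail bounds, with probability at least $1-e^{-3\ell}$, all $k$ satisfy

$$\tfrac q2\|x_k-x\|^2\le\|m_k\|^2\le2q\|x_k-x\|^2,\qquad|\langle\epsilon,m_k\rangle|\le\sigma\sqrt{14\ell}\,\|m_k\| .$$

Then $\|y-\omega(x_k)\|^2-\|\epsilon\|^2=\|m_k\|^2-2\langle\epsilon,m_k\rangle$ lies between $\frac12\|m_k\|^2-28\sigma^2\ell$ and $\frac32\|m_k\|^2+28\sigma^2\ell$. Comparing the selected point with the best point gives the claim. $\square$

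### Proof of Theorem 3

**The case $r>\delta$.** We use induction on $p$, starting from vectors. The rows of the mode-1 unfolding are slices of order $p-1$, and they satisfy the hypotheses of the theorem. Its columns are fibers, and its rank is at most $r$. Theorem 1, with $L$ equal to the unfolding, gives risk $(0,(c\ell^6r)^{p-1}\delta)$.

**The case $r\le\delta$.** We estimate the column space of each unfolding and then project. For each mode $h$, run Steps 1 and 2 on the unfolding $X_{(h)}$, with $D_h$ on the columns and the zero map on the rows. Take also one plain observation of $X$. Give each of these $p+1$ parts an equal share of the squared gains. After splitting, each runs at noise level $\sigma'=\sigma\sqrt{p+1}$.

Use the notation of the proof of Theorem 1, with $L=X_{(h)}$ and with $\sigma'$ in place of $\sigma$. Since $2^p\le e^\ell$, the column statements in (a)–(d) hold for all modes with probability at least $1-12pe^{-\ell}\ge0.99$.

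For mode $h$, solve the following subspace fitting relaxation (cf. Varadarajan et al., 2007) to additive accuracy $1/4$:

$$\min\ \operatorname{tr}\Pi\quad\text{subject to}\quad0\preceq\Pi\preceq I,\qquad\langle\bar C^j,(I-\Pi)\bar C^j\rangle\le b_j\ \text{ for all }j .$$

By (4), the projector onto the column space of $X_{(h)}$ is feasible, so $\operatorname{tr}\Pi\le r+1/4$. Let $P_h$ be the spectral projector of $\Pi$ for eigenvalues at least $1/2$. It has rank at most $2r$, and $I-P_h\preceq2(I-\Pi)$. Hence $\|(I-P_h)X_{(h)}^j\|\le(\sqrt2+1)\sqrt{b_j}$. By (5) and (4),

$$\|(I-P_h)X_{(h)}\|^2\le12\sum_jt_jb_j\lesssim\sum_jt_j\bar b_j .$$

The last sum has expectation $\lesssim\sigma'^2\ell^5r\delta$.

Return $\widehat X=P(X+\sigma'g)$, where $P=P_1\otimes\dots\otimes P_p$ is independent of $g$. Projectors acting on different modes commute, so

$$\|\widehat X-X\|^2\le\sum_h\|(I-P_h)X_{(h)}\|^2+\sigma'^2\|Pg\|^2 .$$

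On the good event, $P$ has rank at most $(2r)^p$. Markov's inequality gives risk $(0,c_p(\ell^5r\delta+r^p))$. $\square$

### Proof of Theorem 4

We hide a direction in a small spherical cap, as in the oracle lower bounds of Brieden et al. (2001). Let $f_\phi$ be the support function of

$$K_\phi=\{z:\ \|z\|\le\sqrt{8n},\ |\langle z,\phi\rangle|\le\sqrt{8k}\}.$$

At any multiple of $\phi$, the subdifferential contains, for one choice of sign, all points $\pm\sqrt{8k}\,\phi+z$ with $z\perp\phi$ and $\|z\|\le2\sqrt n$. By Chebyshev's inequality, $\|g\|\le2\sqrt n$ and $|\langle g,\phi\rangle|\le3$ hold together with probability at least $7/9$. The distance from $g$ to the subdifferential is then at most $\sqrt{8k}+3\le6\sqrt k$. This proves the first claim.

Call $z$ *blind* if $\langle z,\phi\rangle^2<(k/n)\|z\|^2$. For blind $z$, the part of the line $\mathbb Rz$ inside the ball of radius $\sqrt{8n}$ lies in $K_\phi$. Recall that $\operatorname{prox}_{tf_\phi}(z)$ is $z$ minus its projection onto $tK_\phi$. So a query at a blind point has the same answer as for the norm $f_0=\sqrt{8n}\,\|\cdot\|$.

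We next show that the posterior law of $(\phi,\psi)$ gives little mass to any cap. Let $\omega$ be the measurement map, and let $T$ be the maximum of $\|\omega(\phi\psi^\top)\|$ over all pairs of unit vectors. Gordon's inequality (Gordon, 1988) gives $\mathbb ET\le\sqrt d+2\sqrt n$. By Gaussian concentration, $T\le4\sqrt n$ and $\|y\|\le3\sqrt n$ with probability at least $1-2e^{-n/2}\ge1-2/n$. Fix such data.

The posterior on $S^{n-1}\times S^{n-1}$ has density proportional to $e^{-V}$, where

$$V(\phi,\psi)=\tfrac12\big\|y-\omega(\phi\psi^\top)/200\big\|^2 .$$

Along a unit-speed geodesic, $(\phi\psi^\top)''=-\phi\psi^\top+2\phi'\psi'^\top$ has trace norm at most $2$. Hence

$$V''\ge-\big(\|y\|+T/200\big)\frac{2T}{200}\ge-0.16\,n .$$

The product of spheres has Ricci curvature $n-2$, so $\mathrm{Ric}+\nabla^2V\succeq(n/2)I$. The Bakry–Émery criterion (Bakry et al., 2014) then gives, under the posterior and for every $1$-Lipschitz function $F$,

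$$\operatorname{Var}F\le2/n,\qquad\mathbb P[\,|F-\mathbb EF|\ge t\,]\le2e^{-nt^2/4}.$$

The posterior is invariant under $(\phi,\psi)\mapsto(-\phi,-\psi)$, so both vectors have mean zero. A fixed query is therefore blind with probability at least $1-2e^{-k/4}$.

The variance bound and Cauchy–Schwarz give $\|\mathbb E\,\phi\psi^\top\|_{op}\le2/n$, so $\|\mathbb E\,\phi\psi^\top\|^2\le4/n$. For a fixed matrix $A$ with $\|A\|=1$, the function $\langle A,\phi\psi^\top\rangle$ is $\sqrt2$-Lipschitz. Thus

$$\mathbb E\langle A,\phi\psi^\top\rangle^2\le8/n. \tag{8}$$

Now run the estimator with both norms replaced by $f_0$. Its queries and its output $\widehat X_0$ depend only on the data and on its own randomness. With probability at least $1-2Qe^{-k/4}$, all these queries are blind, and the true run is then identical.

If $\widehat X_0=0$, its error is $\|X^\star\|$. Otherwise, let $A=\widehat X_0/\|\widehat X_0\|$. By (8) and Markov's inequality, $\langle A,\phi\psi^\top\rangle^2\le1/2$ with probability at least $1-16/n$. In that case

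$$\|\widehat X_0-X^\star\|^2\ge\big(1-\langle A,\phi\psi^\top\rangle^2\big)\|X^\star\|^2\ge\tfrac12\|X^\star\|^2 .$$

Adding the three failure probabilities proves the second claim. $\square$
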